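# Eliminating candidate points in stochastic programs with integer recourse: a lower bound and cases where it is tight

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of Schultz, Stougie and van der Vlerk solves a stochastic program with complete integer recourse, $n$ continuous first-stage variables and $r$ right-hand side scenarios by searching $O(r^n)$ candidate points. We ask how much of this search can be avoided by tests that discard many candidates at once. Fix a full-dimensional first-stage polytope, positive recourse costs, and a rational technology matrix with $p>n$ rows in general position, and let $d=\min\{n,\lceil p/2\rceil\}$. We prove that in the worst case $r^{d-o(1)}$ tests are needed. The tests may be selected with knowledge of the probabilities, from any family of at most $2^{(\log r)^\gamma}$ tests, $\gamma<2$, that does not depend on them. The exponent $d$ is exact for every complete integer recourse matrix if $p\ge 2n-1$, and for simple recourse for all $p>n$. In these cases it is also the exponent of the smallest linear formulation that is exact for all probabilities. No complexity assumption is used.

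## 1 Introduction

We study the two-stage problem

$$\min\{f(x)=cx+Q(x)\ :\ x\in C\}, \tag{1}$$

where

$$Q(x)=\sum_{i=1}^r \pi_i\, v(Tx-\xi^i) \tag{2}$$

and

$$v(w)=\min\{qy\ :\ Wy\ge w,\ y\ge 0 \text{ integer}\}. \tag{3}$$

The set $C\subset\mathbb R^n$ is a polytope, $T$ is a $p\times n$ matrix, and $W$ is an integer matrix with $p$ rows. The scenarios $\xi^1,\dots,\xi^r\in\mathbb R^p$ form the set $\Xi$ and have probabilities $\pi_i\ge0$. We call $(C,T,W,q)$ the *model* and keep it fixed while $r$ grows. The case $W=I$ is *simple recourse*.

Schultz, Stougie and van der Vlerk [16] showed that (1) has an optimal solution in an explicit set $V$ of candidate points, which does not depend on $c$ or $\pi$. They enumerate $V$ and evaluate $Q$ using a Gröbner basis. To shorten the enumeration they discard candidates by level sets of a convex lower bound and by directions of increase, and they suggest looking for stronger bounds. Later methods discard whole regions by branching, with Lagrangian bounds [5] or with bounds in the space of the tender variables $Tx$ [1].

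The set $V$ has $O(r^n)$ points. Our question is whether devices of this kind can lower the exponent. We allow an arbitrary family of subsets of $V$, of at most quasi-polynomial size, chosen before $\pi$ is known. Given $\pi$, the non-optimal candidates must be covered by members of the family that contain no optimal solution. Finding these members is free of charge.

Suppose that $C$ is full-dimensional, $q>0$, the recourse is complete, $T$ is rational, $p>n$, and any $n$ rows of $T$ are linearly independent. Put

$$d=\min\{n,\lceil p/2\rceil\}.$$

We prove that, for suitable $\Xi$, $c$ and $\pi$, every such cover has $r^{d-o(1)}$ members. Hence, for $p\ge 2n-1$, complete enumeration of the candidates is optimal up to a factor $r^{o(1)}$, whatever the recourse matrix. The threshold $2n-1$ is sharp: for simple recourse we construct a family of $r^{\lceil p/2\rceil}(\log r)^{O(1)}$ sets that suffices for all $c$ and $\pi$.

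The closest lower bound that we know for this type of problem is due to Brand, Koutecký, Lassota and Ordyniak [4]. They solve two-stage mixed-integer programs with bounded blocks in time $O(r^n)$ and prove W[1]-hardness in the block dimensions. That result is conditional and gives no exponent for a fixed model. The lower bounds for general branch-and-bound trees in [6] concern growing dimension.

Our covers generalize the rectangle covers used for linear formulations by Yannakakis [17] and Fiorini et al. [8]. Gajarský, Hliněný and Tiwary [9] proved lower bounds for linear formulations whose exponent grows with a parameter, without matching upper bounds. Kwan, Sauermann and Zhao [12] constructed polytopes of small dimension whose extension complexity is almost their number of vertices. Here the model is prescribed, only the right-hand side is random, and the lower bound survives an adaptive choice among quasi-polynomially many formulations.

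Several ingredients are classical. The upper bound combines meet in the middle [11], multidimensional divide and conquer [3] and disjunctive formulations [2]. The lower bound pulls back a valid inequality along a linear map, as Gomory did for group polyhedra [10]. That inequality plays the role that unique disjointness has in [8]. We analyze it with the sunflower lemma [7], which has also served in monotone circuit and lifting arguments [14, 13].

Section 2 gives the assumptions and defines eliminations. Section 3 contains the upper bounds. In Section 4 we derive from $T$ a code whose minimum distance exceeds half its length. In Section 5 we construct a separable function on this code with widely scattered zeros. Section 6 turns this function into an instance of (1) and draws the consequences. Section 7 describes what remains open.

## 2 Eliminating candidate points

### 2.1 Assumptions

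We assume that

(i) $C$ is a polytope with non-empty interior.

(ii) $W$ is an integer matrix, and (3) is feasible for every $w\in\mathbb R^p$.

(iii) All components of $q$ are positive.

For the lower bound we also assume that $T$ is in general position:

(iv) $T$ is rational, $p>n$, and any $n$ rows of $T$ are linearly independent.

Logarithms have base 2, and constants in $O(\cdot)$ depend only on the model. We write $T_j$ for the $j$th row of $T$ and $f^*$ for the optimal value of (1). We put $z_i(x)=v(Tx-\xi^i)$, so that $f(x)=cx+\pi z(x)$.

For $\bar x\in C$ consider the cell

$$\{x\in C:\ \lceil Tx-\xi^i\rceil=\lceil T\bar x-\xi^i\rceil,\ i=1,\dots,r\}.$$

The point $\bar x$ is a *candidate* if it is a vertex of its own cell. By Lemma 3.1 and Theorem 3.1 of [16], the minimum in (1) is attained in the set $V$ of candidates.

Each candidate is determined by $n$ hyperplanes. These are either facet hyperplanes of $C$ or of the form $T_jx=\xi^i_j+k$ with $k\in\mathbb Z$. Only $O(r)$ of them meet $C$, so $|V|=O(r^n)$.

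### 2.2 Tests and formulations

**Definition 2.1** A *test* is a subset of $V$, and a *pool* is a family of tests. An *elimination* for $(c,\pi)$ is a family of tests whose union is exactly the set of non-optimal candidates.

Evaluating $f$ in one point corresponds to a test with one element. Discarding all points that violate an inequality of a level set corresponds to a half-space. Linear programming supplies less obvious tests.

**Definition 2.2** A *formulation* for $\Xi$ is a polyhedron together with an affine map into $\mathbb R^{n+r}$ whose image contains $(x,z(x))$ for all $x\in V$. Its *size* is its number of inequalities; variables and equations are not counted. It is *exact* for $(c,\pi)$ if the minimum of $cx+\pi z$ over the image is $f^*$.

For example, any extended formulation of the mixed-integer hull of the deterministic equivalent of (1) is exact for all $(c,\pi)$.

**Lemma 2.1** *A formulation of size $N$ determines a pool of at most $N$ tests that contains an elimination for every $(c,\pi)$ for which the formulation is exact.*

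**Proof.** For each $x\in V$ fix a preimage of $(x,z(x))$, and let $s_k(x)\ge0$ be its slack in the $k$th inequality. The pool consists of the sets $X_k=\{x\in V:s_k(x)>0\}$. If the formulation is exact, linear programming duality gives $\lambda\ge0$ such that

$$f(x)-f^*=\sum_k\lambda_ks_k(x)\qquad\text{for all }x\in V.$$

The sets $X_k$ with $\lambda_k>0$ form an elimination. □

## 3 Upper bounds

With simple recourse, the two halves of the vector $Tx$ can be enumerated separately. The following standard lemma joins them.

**Lemma 3.1** *Let $Y'$ and $Y''$ be finite families of points in $\mathbb R^\nu$, with $N\ge2$ members in total. The set of pairs $(y',y'')\in Y'\times Y''$ with $y'\ge y''$ is a union of products $R'\times R''$ such that $\sum(|R'|+|R''|)\le N\lceil\log N\rceil^\nu$.*

**Proof.** For $\nu=0$ one product suffices. Otherwise sort all points by their last coordinate, with members of $Y''$ first in case of ties, and build a balanced binary tree on this list. Then $y'_\nu\ge y''_\nu$ if and only if some node has $y''$ in its left subtree and $y'$ in its right subtree.

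At each node apply induction to the first $\nu-1$ coordinates, using the members of $Y''$ on the left and those of $Y'$ on the right. Every point lies below at most $\lceil\log N\rceil$ nodes. □

**Theorem 3.1** *Assume (i)–(iii). For every set of $r\ge2$ scenarios there is a formulation of size $O(r^n)$ that is exact for all $(c,\pi)$. If $W=I$, there is also one of size $O(r^{\lceil p/2\rceil}(\log r)^{O(1)})$.*

**Proof.** For the first claim, take all convex combinations of the points $(x,z(x))$, $x\in V$.

Now let $W=I$. Let $B_j$ be the set of numbers $\xi_j^i+k$, $k\in\mathbb Z$, in the interval $[\min_C T_jx,\ \max_C T_jx+1]$. Then $|B_j|=O(r)$. For $b\in B_1\times\dots\times B_p$ put

$$P(b)=\{x\in C:Tx\le b\},\qquad \tilde z_i(b)=\sum_j q_j\max\{0,\lceil b_j-\xi^i_j\rceil\}.$$

Every $x\in P(b)$ satisfies $z(x)\le\tilde z(b)$. Equality holds if each $b_j$ is the least element of $B_j$ that is at least $T_jx$. Consequently, the convex hull of the points $(x,\tilde z(b))$, where $b$ varies and $x$ is a vertex of $P(b)$, contains $(x,z(x))$ for all $x\in C$. The minimum of $cx+\pi z$ over this hull is $f^*$. It remains to describe the hull.

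A vertex of $P(b)$ has the form $x_J(b)$, where $J$ is one of $O(1)$ choices of $n$ independent constraints and $x_J$ is affine in $b$. Split $b=(b',b'')$ into $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$ components. For fixed $J$ we can write

$$(x_J(b),\tilde z(b))=e'(b')+e''(b'').$$

The condition $x_J(b)\in P(b)$ consists of $\nu=O(1)$ linear inequalities in $b$, so it has the form $y'(b')\ge y''(b'')$ in $\mathbb R^\nu$. By Lemma 3.1, the pairs $(b',b'')$ satisfying it form a union of products $R'\times R''$ of total size $O(r^{\lceil p/2\rceil}(\log r)^\nu)$.

For every $J$ and every non-empty product, introduce non-negative variables $\lambda(b')$, $b'\in R'$, and $\mu(b'')$, $b''\in R''$, with $\sum\lambda(b')=\sum\mu(b'')$. Require all $\lambda$-variables together to sum to 1. The image under the map $\sum\lambda(b')e'(b')+\sum\mu(b'')e''(b'')$, summed over all $J$ and all products, is the required hull. □

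## 4 A code of large distance

From now on we assume (i)–(iv). Let $k=p-n$, and let $H$ be a rational $k\times p$ matrix whose kernel is the column space of $T$. By (iv), a non-zero vector in this kernel has more than $k$ non-zero components. So any $k$ columns of $H$ are linearly independent.

The *support* of a word $(a_1,\dots,a_p)$ of vectors or matrices is $\{j:a_j\ne0\}$. We need a code in which any two non-empty supports intersect. If $p\ge 2n-1$, the kernel of $H$ has this property. Otherwise we pass to vector-valued letters.

**Lemma 4.1** *There are positive integers $s,h$ and rational $h\times s$ matrices $M_1,\dots,M_p$ of rank $s$ such that*

$$\mathcal K=\Big\{(a_1,\dots,a_p)\in(\mathbb Q^s)^p:\ \sum_jH_{ij}M_ja_j=0,\ i=1,\dots,k\Big\}$$

*has dimension at least $sd$, and every non-zero word of $\mathcal K$ has support of size greater than $p/2$.*

**Proof.** If $p\ge2n-1$, take $s=h=1$ and $M_j=1$. The dimension is $n=d$, and non-empty supports have size at least $p-n+1>p/2$.

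Otherwise take $s=k$ and $h=\lfloor p/2\rfloor$, so that $k\le h$. For any choice of the $M_j$, the dimension is at least $pk-kh=sd$.

Let $S=\{j_1,\dots,j_h\}$. The words of $\mathcal K$ supported in $S$ solve a square system of order $kh$, whose determinant is a polynomial in the entries of the $M_j$. To see that this polynomial is non-zero, let the columns of $M_{j_l}$ be the unit vectors $e_l,\dots,e_{l+k-1}$, with indices modulo $h$. The system then splits into $h$ systems of order $k$, one for each coordinate of $\mathbb Q^h$. Each of them has $k$ distinct columns of $H$ as its matrix and is therefore non-singular.

Choose rational $M_j$ for which the determinants of all sets $S$ of size $h$ are non-zero. Then every non-empty support has more than $h$ elements. In particular no support is a singleton, so each $M_j$ has rank $s$. □

For a positive integer $m$, let $\mathcal K^m$ be the space of words $u=(u_1,\dots,u_p)$ of rational $s\times m$ matrices with

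$$\sum_jH_{ij}M_ju_j=0,\qquad i=1,\dots,k.$$

Each of the $m$ columns of such a word lies in $\mathcal K$, so non-empty supports again have size greater than $p/2$. If $\varphi$ is a rational $m\times\ell$ matrix, then $u\varphi=(u_1\varphi,\dots,u_p\varphi)$ lies in $\mathcal K^\ell$.

Let the alphabet $\mathcal A$ consist of the $s\times m$ matrices with integer entries in $[-m,m]$, and let

$$U=\mathcal K^m\cap\mathcal A^p.$$

Fix $sd$ linearly independent integer words in $\mathcal K$. Each column of a word in $U$ can be any combination of these with non-negative integer coefficients up to a fixed small multiple of $m$. Therefore

$$|\mathcal A|=(2m+1)^{sm},\qquad |U|\ge|\mathcal A|^d\,2^{-O(m)}. \tag{4}$$

## 5 A separable function with scattered zeros

Throughout this section $m$ is sufficiently large and $\ell=\lceil m/\log m\rceil$. We prove the following.

**Theorem 5.1** *Let $\mathcal X$ be a family of at most $2^{\ell^2/(2p)}$ subsets of $U$. There are functions $g_j:\mathcal A\to[-1,p+1]$ and a set $B\subset U$ such that $G(u)=\sum_jg_j(u_j)$ has the following properties.*

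*(a) $G\ge0$ on $U$, and $G$ has a zero in $U$.*

*(b) $G=1$ on $B$, and $|B|\ge|U|\,2^{-O(m)}$.*

*(c) If $X\in\mathcal X$ contains no zero of $G$, then $|X\cap B|\le2^{O(m)}$.*

### 5.1 The function

Let $\mathcal S$ be the family of subsets of $\{1,\dots,p\}$ with more than $p/2$ elements. For each $S\in\mathcal S$ choose an $m\times\ell$ matrix $\varphi_S$, all entries being independent fair bits.

Two words $u,u'\in U$ are in the same *class* if $u\varphi_S=u'\varphi_S$ for all $S$. The entries of $u\varphi_S$ are integers in $[-m^2,m^2]$, so the number of classes is at most

$$(2m^2+1)^{ps\ell 2^p}=2^{O(m)}. \tag{5}$$

Fix a reference word $u\in U$. For a letter $A\in\mathcal A$ let $\Lambda_j(A)=\{S\in\mathcal S:(A-u_j)\varphi_S\ne0\}$, and define

$$g_j^u(A)=\frac1p+\begin{cases}0&\text{if }\Lambda_j(A)=\emptyset,\\ -1/|S|&\text{if }\Lambda_j(A)=\{S\}\text{ and }j\in S,\\ p&\text{otherwise.}\end{cases}$$

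The function $G^u(u')=\sum_jg^u_j(u'_j)$ depends on $u$ only through its class, and it equals 1 on that class.

**Lemma 5.1** *The function $G^u$ is non-negative on $U$. It vanishes at $u'$ if, for some $S\in\mathcal S$, the word $(u'-u)\varphi_S$ has support exactly $S$ and $(u'-u)\varphi_{S'}=0$ for all $S'\neq S$.*

**Proof.** If the third case of the definition applies to some letter of $u'$, then $G^u(u')\ge1+p-(p-1)>0$.

Otherwise the words $(u'-u)\varphi_S\in\mathcal K^\ell$, $S\in\mathcal S$, have pairwise disjoint supports, each contained in the corresponding set $S$. Non-empty supports have more than $p/2$ elements, so at most one of these words is non-zero. If none is, then $G^u(u')=1$. If the word belonging to $S$ has non-empty support $S_0\subset S$, then $G^u(u')=1-|S_0|/|S|$. Both claims follow. □

### 5.2 Finding zeros in a large set

**Definition 5.1** Let $u\in X\subset U$ and $S\in\mathcal S$. An *$S$-fan at $u$ in $X$* is a sequence $u^1,\dots,u^\ell\in X$ such that, for each $a$:

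1. $u^a-u$ has support $S$;
2. $(u^a-u)\varphi_{S'}=0$ for all $S'\ne S$;
3. for each $j\in S$, some row of $u^a_j-u_j$ lies outside the span of the rows of the matrices $u^b_j-u_j$, $b<a$.

This definition does not involve $\varphi_S$. We first show that most points have a fan. We then use the randomness of $\varphi_S$ to show that a fan almost always contains a zero.

**Lemma 5.2** *Let $t=p(2m+1)^{s^2\ell}$. For every choice of the matrices $\varphi_S$ and every $X\subset U$, each class contains at most $p!\,t^p=2^{O(m)}$ points of $X$ at which there is no fan in $X$.*

**Proof.** The lemma of Erdős and Rado [7] states that among more than $p!\,t^p$ sets of size $p$ there are $t+1$ whose pairwise intersections all coincide.

Suppose that one class contains more than $p!\,t^p$ points of $X$ without a fan. Apply the lemma to the sets $\{(j,u_j):1\le j\le p\}$ of these points. We obtain $t+1$ of the points and a set $S$ such that the points all agree outside $S$ and differ pairwise in every position of $S$. The set $S$ is the support of a non-zero word of $\mathcal K^m$, so $S\in\mathcal S$.

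Let $u$ be one of the $t+1$ points. Each of the others satisfies conditions 1 and 2. We choose $u^1,\dots,u^\ell$ among them successively.

At each step and for each $j\in S$, the span in condition 3 has dimension at most $s\ell$. An affine subspace of dimension $\delta$ contains at most $(2m+1)^\delta$ integer points of $[-m,m]^m$. So at most $(2m+1)^{s^2\ell}$ letters violate condition 3 at position $j$, and each of them occurs there in at most one of our points. Thus at most $t$ points are excluded, $u$ among them, and the next choice is possible. This gives a fan at $u$, a contradiction. □

**Lemma 5.3** *Fix $u\in X\subset U$ and $S\in\mathcal S$. The probability that there is an $S$-fan at $u$ in $X$, while $G^u$ has no zero in $X$, is at most $p\,2^{\ell-\ell^2/p}$.*

**Proof.** Condition on the matrices $\varphi_{S'}$, $S'\ne S$. If an $S$-fan exists, fix one. Suppose that none of its members is a zero of $G^u$. By Lemma 5.1, for each $a$ there is $j\in S$ with $(u^a_j-u_j)\varphi_S=0$. Hence a single $j$ serves for all $a$ in some set $I\subset\{1,\dots,\ell\}$ with $|I|\ge\ell/p$.

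There are at most $p2^\ell$ pairs $(j,I)$. Fix one. Condition 3 supplies $|I|$ linearly independent rows, one from each matrix $u^a_j-u_j$ with $a\in I$. Every column of $\varphi_S$ must be orthogonal to these rows.

A subspace of dimension $m-|I|$ contains at most $2^{m-|I|}$ points of $\{0,1\}^m$. Since the $\ell$ columns of $\varphi_S$ are independent, the probability for this pair is at most $2^{-\ell|I|}\le2^{-\ell^2/p}$. □

**Proof of Theorem 5.1.** Add $U$ to $\mathcal X$, and sum the bound of Lemma 5.3 over all $X$, $u$ and $S$. The sum is at most

$$\big(2^{\ell^2/(2p)}+1\big)\,|U|\,2^p\,p\,2^{\ell-\ell^2/p}.$$

This is less than 1, because $\log|U|=O(m\log m)=o(\ell^2)$. So we can fix the matrices $\varphi_S$ such that, whenever there is a fan at $u$ in some $X\in\mathcal X$, the function $G^u$ has a zero in $X$.

Let $B$ be a largest class, and let $g_j=g^u_j$ for any $u\in B$. Then (b) follows from (5), and $G\ge0$ by Lemma 5.1.

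If $X\in\mathcal X$ contains no zero of $G$, then no point of $X\cap B$ has a fan in $X$. Lemma 5.2 now gives (c). Finally, $|B|\ge2^{\Omega(m\log m)}$ by (4) and (b). So (c), applied to $X=U$, shows that $G$ has a zero. □

## 6 The lower bound

### 6.1 Main result

**Theorem 6.1** *Assume (i)–(iv), and let $d=\min\{n,\lceil p/2\rceil\}$. There is a cost vector $c$, depending only on the model, with the following property. For every fixed $\gamma<2$ and all sufficiently large $r$, there is a set $\Xi$ of at most $r$ scenarios such that, for every pool of at most $2^{(\log r)^\gamma}$ tests, there is a probability vector $\pi$ for which every elimination from the pool has at least*

$$r^{\,d-O(1/\log\log r)}$$

*members.*

**Proof.** Let $m$ be the largest integer with $p|\mathcal A|+1\le r$. Then $r\le|\mathcal A|\,m^{O(1)}$ and $\log r=\Theta(m\log m)$. In particular,

$$2^{O(m)}=r^{O(1/\log\log r)},\qquad (\log r)^\gamma\le\frac{\ell^2}{2p} \tag{6}$$

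for large $r$.

*Thresholds.* Fix an interior point $x^0$ of $C$. Choose a linear functional $\iota$ on the $h\times m$ matrices that vanishes at no non-zero matrix of the form

$$M_j(A-A')\qquad\text{or}\qquad\sum_jH_{ij}M_jA_j,$$

with all letters in $\mathcal A$. There are finitely many such matrices, so $\iota$ exists and may be taken arbitrarily small. Put

$$\theta_j(A)=T_jx^0+\iota(M_jA).$$

For fixed $j$, these $L=|\mathcal A|$ *thresholds* are distinct. List them as $\theta_{j1}<\dots<\theta_{jL}$. We take $\iota$ so small that $\theta_{jL}-\theta_{j1}\le1$. Since $0\in\mathcal A$, we have $\theta_{jL}\ge T_jx^0$.

By the choice of $\iota$, a vector $(\theta_j(u_j))_j$ with $u\in\mathcal A^p$ is annihilated by $H$ if and only if $u\in U$. In that case it equals $Tx(u)$ for a unique point $x(u)$. Distinct words give distinct points, and all these points lie in $C$ if $\iota$ is small enough.

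*Scenarios.* Let $\Gamma$ exceed $\max_j\max_CT_jx+\max_{j,\nu}|W_{j\nu}|$. For each pair $(j,l)$, let the scenario $\xi^{jl}$ have $j$th component $\theta_{jl}$ and all other components $\Gamma$. Add one scenario with all components $\Gamma$; its recourse cost is zero on $C$. This defines $\Xi$.

Each $x(u)$ is a candidate. Indeed, $T_jx(u)$ is a threshold for every $j$, so the cell of $x(u)$ lies in $\{x:Tx\le Tx(u)\}$, and $T$ has rank $n$.

Let $\kappa_j=\min\{q_\nu:W_{j\nu}\ge1\}$, which exists and is positive by (ii) and (iii). In scenario $\xi^{jl}$, the constraints other than the $j$th hold for $y=0$ and for every unit vector $y$. Therefore, for $x\in C$,

$$v(Tx-\xi^{jl})\ \begin{cases}=0&\text{if }T_jx\le\theta_{jl},\\ =\kappa_j&\text{if }\theta_{jl}<T_jx\le\theta_{jl}+1,\\ \ge\kappa_j&\text{if }T_jx>\theta_{jl}+1.\end{cases} \tag{7}$$

*Probabilities.* Given a pool, regard its tests as subsets of $U$ by means of $u\mapsto x(u)$. By (6), Theorem 5.1 applies and gives $g_j$, $G$ and $B$. We regard $g_j$ as a function on the thresholds of row $j$.

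Let $\Delta$ be an upper bound on $|T_j(x-x')|$ for all $j$ and all $x,x'\in C$. Let $\delta\in(0,1]$ be a lower bound on the $\ell_1$-distance from the column space of $T$ to each threshold vector outside it. Choose $\sigma>0$ such that $\sigma p(p+1)<\delta$ and $2\sigma(p+1)$ is smaller than every gap $\theta_{j,l+1}-\theta_{jl}$. Define positive weights $\omega_{jl}$ by

$$\kappa_j\omega_{jl}=\theta_{j,l+1}-\theta_{jl}+\sigma\big(g_j(\theta_{j,l+1})-g_j(\theta_{jl})\big)\quad(l<L),\qquad\kappa_j\omega_{jL}=\Delta+1.$$

Then $\kappa_j\sum_l\omega_{jl}\le\Delta+3$. Put

$$\eta=\Big((\Delta+3)\sum_j\kappa_j^{-1}\Big)^{-1},\qquad c=-\eta\sum_jT_j.$$

Give scenario $\xi^{jl}$ probability $\eta\omega_{jl}$, and give the remaining mass to the additional scenario. The vector $c$ depends only on the model.

*The objective.* Up to an additive constant, $f(x)/\eta$ equals $\sum_j\Psi_j(x)$, where

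$$\Psi_j(x)=-T_jx+\sum_l\omega_{jl}\,v(Tx-\xi^{jl})+\theta_{j1}+\sigma g_j(\theta_{j1}).$$

If $T_jx\le\theta_{jL}$, let $t_j$ be the least threshold of row $j$ that is at least $T_jx$. By (7) the sum telescopes, and

$$\Psi_j(x)=t_j-T_jx+\sigma g_j(t_j). \tag{8}$$

If $T_jx>\theta_{jL}$, then (7) and $T_jx-\theta_{jL}\le\Delta$ give $\Psi_j(x)\ge1+\sigma g_j(\theta_{jL})$.

We claim that $\sum_j\Psi_j\ge0$ on $C$. There are three cases.

- Some $T_jx$ exceeds $\theta_{jL}$. Then the sum is at least $1-\sigma p(p+1)>0$.
- The vector $t=(t_j)$ is defined and lies outside the column space of $T$. Then by (8) the sum is at least $\delta-\sigma p(p+1)>0$.
- Otherwise $t=Tx(u)$ for some $u\in U$, and the sum is at least $\sigma G(u)\ge0$.

By (8), the sum equals $\sigma G(u)$ at $x=x(u)$. Since $G$ has a zero, we conclude that

$$f(x(u))-f^*=\eta\sigma G(u)\qquad\text{for all }u\in U.$$

*Counting.* The candidates $x(u)$, $u\in B$, are not optimal, so an elimination must cover them. A member of an elimination contains no point $x(u)$ with $G(u)=0$. By Theorem 5.1(c), it therefore covers at most $2^{O(m)}$ of these candidates. By Theorem 5.1(b), (4) and (6), the number of members is at least

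$$|B|\,2^{-O(m)}\ \ge\ |\mathcal A|^d\,2^{-O(m)}\ \ge\ r^{\,d-O(1/\log\log r)}.\qquad\square$$

### 6.2 Consequences

In this subsection we assume (i)–(iv), and $c$ and $\Xi$ are those of Theorem 6.1. Note that its construction of $\Xi$ does not depend on $\gamma$.

**Corollary 6.1** *Every formulation for $\Xi$ that is exact for $c$ and all $\pi$ has size at least $r^{d-o(1)}$. If $p\ge2n-1$, or if $W=I$, the exponent $d$ is best possible, both here and in Theorem 6.1.*

**Proof.** A formulation of size greater than $2^{(\log r)^{3/2}}$ satisfies the bound for large $r$. For a smaller one, combine Lemma 2.1 with Theorem 6.1. The second statement follows from Theorem 3.1 and Lemma 2.1. □

**Example 6.1** Consider simple recourse in which the rows of $T$ are the $n$ unit vectors and the all-ones vector. Then $p=n+1$, and the exact exponent is $\lceil(n+1)/2\rceil$. For $n=2$ this is the exponent of complete enumeration, while for $n=9$ it is 5 instead of 9. If instead $T$ has the rows $(1,j,\dots,j^{n-1})$, $j=1,\dots,2n-1$, then the exact exponent is $n$, for every $W$ and $q$ satisfying (ii) and (iii). ◁

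For the next two corollaries we use Sauer's lemma [15] in the following form: open or closed half-spaces cut out at most $(N+1)^{\nu+1}$ subsets from $N$ points in $\mathbb R^\nu$.

**Corollary 6.2** *There is a probability vector $\pi$ with the following property. Discard all candidates that are optimal for no probability vector. Also discard all candidates that violate one of $e$ arbitrary linear inequalities satisfied by every optimal solution for $\pi$. Then at least $r^{d-o(1)}-e$ non-optimal candidates remain.*

**Proof.** Take the pool consisting of the singletons, the intersections of $V$ with half-spaces, and the set of candidates that are optimal for no probability vector. It has polynomial size, so Theorem 6.1 provides $\pi$. The at most $e+1$ discarded sets, together with the singletons of the remaining non-optimal candidates, form an elimination. □

This covers both improvements in Section 6.2 of [16]. The level sets used there are defined by a number of inequalities that is bounded for a fixed model, and each update is contained in the previous set. The rule based on directions of increase does not depend on $\pi$. So the improved algorithm still evaluates $Q$ in $r^{d-o(1)}$ points.

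Finally we allow branching and cutting with arbitrary real coefficients. A *branch-and-cut proof of width $\tau$* consists of regions that cover $C$, each being the intersection of $C$ with at most $\tau$ open or closed half-spaces. For each non-empty region it provides an identity

$$cx+\pi z-f^*=\sum_\nu e_\nu(x,z) \tag{9}$$

between affine functions. Each $e_\nu$ involves at most $\tau$ of the variables $z_i$ and satisfies $e_\nu(x,z(x))\ge0$ on the region. The *size* of the proof is the total number of terms.

Branching on boxes in $x$ or in $Tx$ gives regions of bounded width at any depth. Single-scenario optimality cuts of any strength, and the Lagrangian bounds of scenario decomposition, give terms with one variable $z_i$.

**Corollary 6.3** *Fix $\alpha<1$. There is a probability vector $\pi$ for which every branch-and-cut proof of width at most $(\log r)^\alpha$ has size at least $r^{d-o(1)}$ and at least $r^{d-1-o(1)}$ regions.*

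**Proof.** Let $\tau=\lfloor(\log r)^\alpha\rfloor$. The pool consists of all sets

$$\{x\in V\cap X:\ e(x,z(x))>0\},$$

where $X$ is an intersection of at most $\tau$ half-spaces and $e$ is affine and involves at most $\tau$ of the $z_i$. By Sauer's lemma, the number of these sets is at most

$$(|V|+1)^{(n+1)\tau}\,(r+1)^\tau\,(|V|+1)^{n+\tau+1}=2^{O(\tau\log r)}.$$

So Theorem 6.1 applies with any $\gamma$ in $(1+\alpha,2)$.

By (9), all terms of a region vanish at its optimal points, and some term is positive at each of its non-optimal points. Thus the terms of a proof yield an elimination, which gives the bound on the size. By Carathéodory's theorem, each identity can be reduced to at most $n+r+1$ terms. This gives the bound on the number of regions. □

## 7 Concluding remarks

For a technology matrix in general position with at least $2n-1$ rows, the exponent of the candidate set of [16] cannot be lowered by level sets with boundedly many inequalities, by exact linear formulations, or by any quasi-polynomial pool of tests of the size allowed in Theorem 6.1. This is independent of the cost of evaluating $Q$, so faster Gröbner basis computations do not affect it. For simple recourse with $n<p\le2n-2$, the exponent can be lowered to $\lceil p/2\rceil$ and no further.

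Theorem 6.1 is not a bound on the running time of arbitrary algorithms. Some restriction on the pool is necessary, since the pool of all subsets of $V$ contains an elimination with one member. The theorem also concerns exact solution only, because the gaps between objective values in our instances tend to zero as $r$ grows.

Several questions remain open. For general $W$ and $n<p\le2n-2$, our results only place the exponent between $\lceil p/2\rceil$ and $n$. We have not determined it for matrices $T$ that violate (iv). We also do not know whether the lower bound extends to semidefinite formulations, or to pools with $2^{r^\varepsilon}$ members.
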